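# Bandwidth cost of LU and QR factorizations on arbitrary networks: beyond the cut bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the bandwidth cost of LU with partial pivoting and of Householder QR on $P$ identical processors joined by an arbitrary network. Messages may be striped over several routes, and latency is not counted. Matrices have order $n\ge P$, and algorithms must take $O(n^3/P)$ parallel arithmetic steps. We first show that the lower bound given by the cuts of the network is always attainable within a factor $O(\log P)$, with a constant factor more memory. Almost all of this factor is necessary. On random networks of degree $\ln^6P$, with memory at least $n^2/P^{1-\delta}$ per processor for a fixed $\delta>0$, every classical matrix product or LU factorization exceeds the cut bound by a factor $\Omega(\log P/\log\log P)$. We therefore also compare the factorizations with the true optimum of each network. Any classical product or LU factorization of order $n$ yields both factorizations for all orders $N\ge n\log^3P$. The cost per matrix entry grows by a constant factor if memory is unrestricted, and by $O(\log\log P)$ if the memory per matrix entry may only grow by a constant factor.

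**Keywords:** QR, LU, communication lower bounds, hierarchical platforms, network contention.

## 1 Introduction

Large machines differ widely in their interconnects, and an algorithm tuned for one of them may saturate the links of another. Grigori, Jacquelin and Khabou [1] responded to this diversity with the Hierarchical Cluster Platform model (HCP), which keeps a few parameters per level and forgets the topology. They bounded the traffic of a compute node at each level, and gave LU and QR algorithms that meet these bounds up to polylogarithmic factors. Their approach raises two questions. How much is lost by forgetting the topology? And how close can LU and QR come to the real optimum of a given network?

The standard lower bounds count the words that must enter or leave a part of the machine. This method goes back to Hong and Kung [2] and to Irony, Toledo and Tiskin [3]. It was extended to factorizations in [4] and to large memories in [5]. Ballard et al. [6] applied it to every set of processors of a network and obtained contention bounds governed by small-set expansion (see also [7]). We call all such bounds *cut bounds*.

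On the algorithmic side, matrix products are well understood on fully connected machines [8] and on regular hierarchies [9]. Recursion reduces the factorizations to products [10–13]. For general networks, Räcke [14] showed that routing can be modeled by a single tree up to a polylogarithmic factor, which is $O(\log^2|V|\log\log|V|)$ in [15]. A mixture of trees achieves $O(\log|V|)$ [16], but does not supply one hierarchy on which to lay out a matrix. Leighton and Rao [17] showed that cuts can underestimate the cost of *prescribed* traffic by a logarithm. This does not settle the matter for linear algebra, where an algorithm chooses its own traffic and can serve many processors with one broadcast.

The first part of this paper shows that every network emulates the binary HCP suggested by its cuts, with slowdown $O(\log P)$. The product, LU with partial pivoting and Householder QR then attain the cut bound within this factor (Theorem 4). We next bypass cuts altogether and turn *any* classical product on a given network into both factorizations of somewhat larger matrices (Theorem 6). The loss is a constant with unrestricted memory, and $O(\log\log P)$ otherwise.

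The second part shows that cut bounds could not have certified such a result. For memory at least $n^2/P^{1-\delta}$, we determine the cost of the classical product and of LU on random networks of degree $d$, where $\ln^6P\le d\le P^{o(1)}$. It is $\Theta(\log P/\log d)$ times the cut bound (Theorem 7). We know of no earlier bandwidth lower bound for these computations that holds for all layouts and routings and exceeds the cut bound by an unbounded factor.

All results concern bandwidth only, and algorithms whose parallel arithmetic cost is optimal up to a constant.

## 2 Toward a model for arbitrary networks

A *platform* is a connected graph $G=(V,E)$ in which link $e$ carries $\mathrm{bw}(e)>0$ words per unit of time. Among the vertices, $P$ are identical processors with $M$ words of memory each. The others are switches and store nothing. For $X\subseteq V$, we write $|X|$ for the number of processors in $X$, and $\mathrm{bw}(X)$ for the total bandwidth of the links leaving $X$.

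Hidden constants depend only on the fixed parameters $\kappa,\sigma,\delta$ introduced below, and $P$ is assumed large in terms of them.

**Communicating under the model.** An execution is a sequence of steps of two kinds.

- In a *computation step*, each processor performs at most one arithmetic operation on words in its memory. The number of these steps is $\bar F$.
- A *communication step* is a set of *transfers*. A transfer involves two or more processors, its *members*. It either copies a word from one member to the others, or adds up one word from each member and leaves the sum with one of them.

A transfer is carried by a tree of $G$ containing its members. It may be striped, that is, carried by a probability distribution on such trees. The *load* of a link is the expected number of trees that contain it. A communication step costs $\max_e\mathrm{load}(e)/\mathrm{bw}(e)$, and the *bandwidth cost* $\bar W$ is the sum of these costs. Relaying from member to member around each tree at most doubles the loads, so switches need not copy or add. Algorithms choose the layout of their input and output.

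**Classical algorithms.** A *classical product* $C=AB$ of order $n$ performs each multiplication $a_{it}b_{tj}$ once and adds the results in any order. Every word is a copy of an input entry or a partial sum of one output entry. Each input entry starts on one processor, and each output entry ends on one processor. We call that processor the *owner* of the entry.

We identify the multiplications with the points $(i,j,t)$ of the cube $[n]^3$, and the entries of $A,B,C$ with its $3n^2$ axis-parallel *lines*. A *user* of a line is a processor that performs a multiplication on it. The transfers of a line connect all its users to its owner. Hence each line $\lambda$ has a random tree $\mathcal T_\lambda$, containing its users and its owner, such that

$$\sum_\lambda\Pr[e\in\mathcal T_\lambda]\le\bar W\,\mathrm{bw}(e)\qquad\text{for all }e\in E.\tag{1}$$

We use the Loomis–Whitney inequality [18]: if $f$ points meet $a_1,a_2,a_3$ lines in the three directions, then $f\le\sqrt{a_1a_2a_3}$. In particular, they meet at least $3f^{2/3}$ lines.

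A *classical LU factorization* performs, in the same way, the operations of Gaussian elimination with partial pivoting or without pivoting. As in [4], apply it to

$$\begin{pmatrix}I&0&-B\\A&I&0\\0&0&I\end{pmatrix},\qquad|a_{it}|<1.$$

No rows are exchanged, and $AB$ appears as a block of $U$. Deleting the operations on the constant entries leaves a classical product. Thus a classical LU factorization of order $n$ contains a classical product of order $\lfloor n/3\rfloor$, with no larger memory or costs.

**Lower bounds on communication.** For real $k\ge1$, let

$$\phi(k)=n^2\Big(\frac kP\Big)^{2/3}+\frac{n^3}{P}\sqrt{\frac kM},\qquad r(k)=\frac k{\phi(k)}.$$

For $y\ge1$ we have

$$y^{1/2}\le\frac{\phi(yk)}{\phi(k)}\le y^{2/3},\qquad y^{1/3}\le\frac{r(yk)}{r(k)}\le y^{1/2}.\tag{2}$$

The *cut bound* of a set $S$ of at least two processors is

$$\mathcal B(S)=\max\Big\{\frac{|X\cap S|}{r(|X|)\,\mathrm{bw}(X)}\ :\ X\subseteq V,\ 1\le|X\cap S|\le\frac{|S|}2\Big\}.$$

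When $S$ contains all processors, this is the contention bound $\max_X\phi(|X|)/\mathrm{bw}(X)$ of [6]. Suppose further that $M=\Theta(n^2/P)$ and that $X$ is one of the $P_i^*$ nodes of level $i$ of an HCP, with inverse bandwidth $\beta_i$. The ratio is then $\Theta(\beta_in^2/\sqrt{P_i^*})$, as in [1]. The set $S$ lets us include algorithms that leave some processors idle.

**Lemma 1.** *Consider a classical product with $\bar F\le\kappa n^3/P$. Let $S$ be the set of processors that perform at least $n^3/(2P)$ multiplications. Then $|S|\ge P/(2\kappa)$ and $\bar W=\Omega(\mathcal B(S))$.*

*Proof.* The processors of $S$ perform at least half of the multiplications, which gives the first claim. The second follows the arguments of [3, 5].

Fix $X$ with $1\le k=|X\cap S|\le|S|/2$. Each side of the cut performs at least $f=kn^3/(2P)$ multiplications. Let $Z\le\bar W\,\mathrm{bw}(X)$ be the number of transfers with members on both sides.

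The side with fewer multiplications has $f'$ of them, where $f\le f'\le n^3/2$. They meet at least $3f'^{2/3}$ lines and fill at most $3f'/n$ lines. Every line that is met but not filled needs a transfer across the cut, so $Z\ge0.6f^{2/3}$.

Let $m=|X|M$. Split the execution into pieces, ending a piece with the communication step that brings its number of crossing transfers above $m$. Within a piece, $X$ uses at most $2m$ lines of each direction. Hence $f\le(Z/m+1)(2m)^{3/2}$. If $Z\ge m$, this gives $Z\sqrt m\ge f/6$. If $Z<m$, then $Z\sqrt m\ge Z^{3/2}\ge f/6$ as well. Therefore

$$\frac k{r(|X|)}\le(2f)^{2/3}+\frac{2f}{\sqrt m}=O(Z).\qquad\square$$

**Every network emulates an HCP.** For a power of two $p$, the *binary HCP* $H_p$ is a complete binary tree with $p$ processors at its leaves. A *node* is the set of processors below a vertex. The link above a node of $k$ processors has bandwidth $\phi(k)$. A transfer *crosses* a set if it has members both inside and outside it. A step on $H_p$ thus costs at most $\tau$ exactly when each node of $k$ processors is crossed by at most $\tau\phi(k)$ transfers.

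**Theorem 2.** *Let $S$ be a set of at least $\sigma P$ processors of any platform, and let $p\le|S|/2$ be a power of two. The processors of $H_p$ can be identified with $p$ processors of $S$ so that every step of cost $\tau$ on $H_p$ can be performed on the platform at cost $O(\tau\,\mathcal B(S)\log P)$.*

The proof is given in Appendix A.

## 3 Multilevel algorithms

This section recalls two ways of organizing the factorizations. Both perform Gaussian elimination with partial pivoting, up to the order of summation, or Householder QR with $Q=I-YTY^T$. A *panel* of width $w$ has $w$ columns and a multiple of $w$ rows. Padding with an identity block lets us assume that orders are powers of two.

### 3.1 Recursive factorizations

Each routine splits a panel into its left and right halves.

**Solve** computes $X$ from $XR=B$, with $R$ upper triangular. It solves for the left half $X_1$, subtracts $X_1R_{12}$ from the right half of $B$, and solves for the right half.

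**LU** [10] proceeds as follows.

1. Factor the left half, and apply its row exchanges to the right half.
2. Compute $U_{12}=L_{11}^{-1}A_{12}$ by calling Solve on the transposes.
3. Factor $A_{22}-L_{21}U_{12}$, and apply its row exchanges to the left half.

**QR** [11] proceeds as follows.

1. Factor the left half, obtaining $Y_1,T_1$.
2. Replace the right half $A_2$ by $A_2-Y_1T_1^T(Y_1^TA_2)$.
3. Factor its lower part, obtaining $Y_2,T_2$, and set $T_{12}=-T_1(Y_1^TY_2)T_2$.

### 3.2 Factorizations with stationary factors

These variants treat panels of a fixed width from left to right and never update the trailing matrix. Let $J$ be the columns of the current panel, $J^-$ the earlier columns and $J^+$ the later ones.

**Crout LU** keeps the rows of $A$ and $L$ in their original order until the end.

1. Form $A(:,J)-L(:,J^-)\,U(J^-,J)$ on the rows not yet chosen as pivots.
2. Factor this panel, which selects the pivot rows $I$.
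3. Form $A(I,J^+)-L(I,J^-)\,U(J^-,J^+)$, and obtain $U(J,J^+)$ with one call to Solve.

**Left-looking QR** keeps the matrices $Y,T$ of the earlier panels.

1. Form $A(:,J)-Y(T^T(Y^TA(:,J)))$.
2. Factor its lower part, obtaining $Y_J,T_J$.
3. Append $Y_J$ to $Y$. Append to $T$ the block column made of $-T(Y^T(Y_JT_J))$ and $T_J$.

Apart from operations on one panel, each iteration consists of $O(1)$ products of a *stationary matrix* by a panel. The stationary matrices are $L$ and $U^T$ for LU, and $Y,Y^T,T,T^T$ for QR. Each of them gains one block row or block column per iteration, and its other entries do not change.

## 4 Performance models

### 4.1 Cost with respect to the cut bound

We first work on $H_p$, with $p=\Theta(P)$, $n\ge p$ and $M\ge n^2/P$. Each processor holds $n/p$ consecutive rows. Let $s\le p$ be a power of two. A panel of width $w=n/s$ then consists of at most $s$ square blocks, each held by a node of $q=p/s$ processors. The next lemma combines Section 3.1 with products in the style of [8, 9].

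**Lemma 3.** *Consider the following operations on panels of width $w=n/s$: the product of a panel by a square block, the product of a transposed panel by a panel, Solve, LU and QR. On $H_p$, each of them can be performed with memory $O(M)$ and*

$$\bar W=O(s^{-4/3}),\qquad\bar F=O(nw^2/P+w\log P).$$

*Proof.* Call a step *light* if each node of $k$ processors is crossed by $O(w^2\min(k/q,1))$ transfers. A light step costs $O(s^{-4/3})$, because

$$w^2\min(k/q,1)\le w^2(k/q)^{2/3}=O(s^{-4/3}\phi(k)).\tag{3}$$

The following steps are light:

- redistributing every block evenly within its own node;
- broadcasting one block to the corresponding processors of the other nodes;
- summing blocks across corresponding processors;
- applying $w$ row exchanges to a panel.

*Products.* By light steps, both products reduce to one square product of order $w$ in each node of $q\le w$ processors. After raising $M$ by a constant factor, we have $Mq/w^2\ge1$. Let $g$ be the largest power of two not exceeding $\min(q^{1/3},Mq/w^2)$.

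Assign the cube $[w]^3$ to the node, and bisect it at each level of the tree. For the first $3\log_2g$ levels, bisect along $i,j,t$ in turn. After that, bisect along $i$ and $j$ alternately. A node of $k\le q$ processors receives a box of volume $w^3k/q$. Either all its sides are within a factor 2 of each other, or the longest is $w/g$ and the other two are within a factor 2. By (3) and the choice of $g$, its faces have area

$$O\Big(w^2(k/q)^{2/3}+w^2\sqrt{k/(gq)}\Big)=O(s^{-4/3}\phi(k)).\tag{4}$$

Each processor accumulates $gw^2/q\le M$ partial sums and treats one value of $t$ per round, during $w/g$ rounds. A preliminary light step spreads the $2wg$ operand entries of each round evenly over the $q$ processors. In a round, a node of $k$ processors receives a fraction $g/w$ of two of its faces, and is the source of $(g/w)\cdot2w^2k/q$ words. By (3) and (4), the rounds cost $O(s^{-4/3})$ in total, and so does the final summation. The arithmetic cost is $O(w^3/q)=O(nw^2/P)$.

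*Base case $s=p$.* Each processor holds one block. Solve broadcasts the triangle and works locally. LU and QR proceed column by column, and each node is crossed by $O(w)$ transfers per column. A pivot search up the tree costs $\sum_iO(1/\phi(2^i))=O(1/\phi(1))$ and takes $O(w+\log P)$ computation steps. The matrix $T$ is computed from $Y^TY$ on one processor. The total bandwidth cost is $O(w^2/\phi(1))=O(p^{-4/3})$.

*Recursion.* The bandwidth cost of Solve satisfies $C(s)\le2C(2s)+O(s^{-4/3})$. Since $2\cdot2^{-4/3}<1$, we get $C(s)=O(s^{-4/3})$. The same recurrence then holds for LU and QR. The arithmetic costs and the temporary storage form geometric sums in the same way, and the pivot searches add $O(w\log P)$ computation steps. $\square$

Taking $s=1$ and applying Theorem 2 gives our first result.

**Theorem 4.** *Let $S$ be a set of at least $\sigma P$ processors of any platform, and let $n\ge P$ and $M\ge n^2/P$. The product, LU with partial pivoting and Householder QR of order $n$ can be computed with memory $O(M)$, $\bar F=O(n^3/P)$ and*

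$$\bar W=O(\mathcal B(S)\log P).$$

### 4.2 Cost with respect to the best algorithm

Lemma 3 leaves room to spare on narrow panels, since $s$ of them cost only $O(s^{-1/3})$ together. For $s\ge\log^3P$, this absorbs the loss in Theorem 2. The wider operations will be delegated to a given product algorithm. We first show that any such algorithm can also be used to move data.

**Lemma 5.** *Consider a classical product of order $n$ and bandwidth cost $W$, in which processor $v$ performs $F_v$ multiplications and owns $D_v$ lines. Suppose that, in a step of point-to-point transfers, each $v$ is an endpoint of at most $y(F_v/n+D_v)$ transfers. Then this step can be performed at cost at most $5yW$.*

*Proof.* We use routing through a random intermediate point [19], inside the cube. Map each endpoint at $v$ to a random point as follows. With probability proportional to $F_v/n$, take a uniform multiplication of $v$. With probability proportional to $D_v$, take a uniform point on a uniform line owned by $v$, and reach it along that line. Each point receives expected mass at most $4y/n$, and each line has carried at most $y$.

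Now move both endpoints of each transfer to a common uniform point, changing one coordinate at a time. Each change averages the mass along the lines of one direction. The bound $4y/n$ per point is therefore preserved, and each line carries at most $4y$ more. Perform every move along $\lambda$ on $\mathcal T_\lambda$, and apply (1). $\square$

**Theorem 6.** *On any platform, suppose that some classical product or classical LU factorization of order $n\ge P$ has $\bar F\le\kappa n^3/P$, memory at most $\mu n^2$ per processor, and bandwidth cost $\omega n^2$. Then, for every $N\ge n\log^3P$, LU with partial pivoting and Householder QR of order $N$ can be computed on that platform with $\bar F=O(N^3/P)$ and*

*(a) $\bar W=O(\omega N^2)$, if memory is unrestricted;*

*(b) $\bar W=O(\omega N^2\log\log P)$, with memory $O(\mu N^2)$ per processor.*

*Proof.* By deleting operations, we obtain a classical product $\mathcal A$ whose order is a power of two between $n/8$ and $n$. This changes $\kappa,\mu,\omega$ by constant factors. We rename this order $n$, and write $M$ and $W$ for the memory and bandwidth cost of $\mathcal A$. Since $\mathcal A$ stores its input, $M\ge n^2/P$.

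Take $S$ from Lemma 1, and apply Theorem 2 with $|S|/16<p\le|S|/8$. Then $p$ divides $n$. After padding, $N=xn$ with $x$ a power of two. Let $s_0$ be the least power of two with $s_0\ge\log^3P$, so that $s_0\le\min(x,p)$. Put

$$w_0=N/s_0,\qquad\Delta=x^2W/s_0.$$

*Moving matrices.* Store entry $(i,j)$ on processor $(i+j)\bmod p$. Any set of rows, restricted to a run of columns whose length is a multiple of $n$, is then evenly spread. The $p$ processors lie in $S$, so each has $F_v/n\ge n^2/(2P)$. By Lemma 5, we can move $yn^2$ evenly spread words at cost $O(yW)$ to any other even layout. At the same cost, we can move them to or from the owners of $\mathcal A$, with $y$ words per line.

*Wide products.* To multiply an $an\times bn$ matrix by a $bn\times cn$ matrix, move the operands to the owners and run $\mathcal A$ with blocks in place of words. Then move the result back. This gives

$$\bar W=O((ab+bc+ca)W),\qquad\bar F=O(abc\,n^3/P),\tag{5}$$

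with memory $O((ab+bc+ca)M)$.

*Narrow panels.* Replacing $(n,M)$ by $(N,x^2M)$ multiplies $\phi$ and $\mathcal B(S)$ by $x^2$. The new cut bound is thus $O(x^2W)$, by Lemma 1. By Theorem 2, each operation of Lemma 3 on panels of width $w_0$ costs

$$O(s_0^{-4/3}x^2W\log P)=O(\Delta).\tag{6}$$

The changes of layout before and after it also cost $O(\Delta)$. The operation uses memory $O(x^2M)$ and $O(N^3/(Ps_0^2))$ computation steps.

*Proof of (a).* Use the variants of Section 3.2 with panels of width $w_0$. Associate every entry and every multiplication with a line or a point of $\mathcal A$ by reducing its indices modulo $n$.

When a stationary matrix gains a block row or block column, move each new entry to the owner of the corresponding line of the left operand. Then broadcast it on $\mathcal T_\lambda$. The users of $\lambda$ keep it for the rest of the execution. Each line carries at most $x^2/s_0$ words, so this costs $O(\Delta)$ by (1).

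To multiply a stationary matrix by a panel, broadcast the entries of the panel in the same way on the lines of the right operand. Each multiplication is performed by the processor that performs the associated point in $\mathcal A$, which now holds both factors. Sum the results on the trees of the output lines, and move them back. Again each line carries at most $x^2/s_0$ words. The product therefore costs $O(\Delta)$ and takes $O(N^3/(Ps_0))$ computation steps.

Together with (6), each of the $s_0$ iterations costs $O(\Delta)$. The final permutation of the rows of $L$ costs $O(x^2W)$. The total is $O(x^2W)=O(\omega N^2)$, with $\bar F=O(N^3/P)$.

*Proof of (b).* Use the recursions of Section 3.1 down to width $w_0$, with (5) for the products and (6) for the base cases. Consider a call of LU or QR of width $N/s$, with $s<s_0$. Its own products and row exchanges cost $O(x^2W/s)$.

In LU, it also calls Solve on a square block of order $N/(2s)$. That call has at most $\log_2s_0$ levels of products, each costing $O(x^2W/s^2)$ by (5). It has at most $s_0/s$ base cases, which cost $O(x^2W/s)$ together.

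There are $s$ calls of width $N/s$. Summing over the powers of two $s<s_0$, and adding the $s_0$ base factorizations, gives

$$\bar W=O(x^2W)\Big(1+\sum_s\Big(1+\frac{\log s_0}{s}\Big)\Big)=O(\omega N^2\log\log P).$$

Outside its two recursive factorizations, a call takes $O(N^3/(Ps^2))$ computation steps, so $\bar F=O(N^3/P)$. The memory is $O(x^2M)=O(\mu N^2)$. $\square$

Fix a platform, $\kappa$ and $\mu$, and let $\omega^*$ be the infimum of $\omega$ over the algorithms allowed in Theorem 6. It is positive by Lemma 1, so we may apply the theorem to an algorithm with $\omega\le2\omega^*$. For all large $N$, both factorizations then cost $O(\omega^*N^2)$ in case (a), and $O(\omega^*N^2\log\log P)$ in case (b). The constants do not depend on the platform.

## 5 Performance on random networks

We now show that the optimum can lie far above the cut bound. The *random platform* of degree $d$ has $P$ processors and no switches. Each pair is joined independently with probability $d/P$, by a link of bandwidth $1/d$.

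**Theorem 7.** *Fix $\kappa\ge1$ and $0<\delta\le1/3$, and let $\ln^6P\le d\le P^{o(1)}$. With probability tending to 1, the random platform has the following properties for all $n\ge P$ and $M\ge n^2/P^{1-\delta}$.*

*(a) Every cut bound $\mathcal B(S)$ is $\Theta(\phi(1))$.*

*(b) Every classical product or classical LU factorization with $\bar F\le\kappa n^3/P$ has*

$$\bar W=\Omega\Big(\phi(1)\,\frac{\log P}{\log d}\Big).$$

*(c) This cost is attained by the product, by LU with partial pivoting and by Householder QR, with $\bar F=O(n^3/P)$ and memory $O(M)$.*

With $d=\ln^6P$, this shows that the factor $\log P$ in Theorem 4 cannot be replaced by $o(\log P/\log\log P)$.

An entry is cheap to deliver only if a nearby processor also uses it. The processors that work on one plane of the cube are few, so a typical one reaches the others quickly through only a bounded number of its links. A line lies in two planes, and both must offer the same link. We show that the links are too thin to carry a significant share of the entries in this way.

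**Properties of the network.** Let $h=\lfloor\delta\ln P/(24\ln d)\rfloor$, which tends to infinity. A *shortcut* of a set $X$ is a pair $(v,e)$, with $v\in X$, such that some simple path of length at most $h$ leaves $v$ through $e$ and ends at another vertex of $X$. The next lemma is proved in Appendix B.

**Lemma 8.** *With probability tending to 1:*

*(i) all degrees lie in $[d/2,2d]$, and $\mathrm{bw}(X)\ge|X|/4$ whenever $|X|\le P/2$;*

*(ii) every set $X$ with $|X|\le P^{1-2\delta/3}$ has at most $9|X|$ shortcuts;*

*(iii) every step in which each processor is a member of at most $y$ transfers can be performed at cost $O(y\log P/\log d)$.*

We fix a graph with these properties.

**Cost of an interval.** Consider an interval of the execution of a classical product. Users, multiplications and transfers now refer to this interval only. A *system of roots* assigns a set of processors to each line, so that every user of the line is a root or is connected to a root by transfers of that line. Its *size* is the sum of the sizes of these sets.

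**Lemma 9.** *Let $\eta=1/(4\kappa)$ and $b^2\ge n^2/P^{1-\delta}$. Suppose that each processor performs at most $b^3$ multiplications in the interval, and that together they perform at least $\eta Pb^3$. Suppose also that there is a system of roots of size at most $\eta Pb^2/4$. Then the interval has bandwidth cost at least $\eta\lfloor h/2\rfloor b^2$.*

*Proof.* Let $\xi b^2$ be the larger of $b^2$ and the cost of the interval. Since $h\to\infty$, it suffices to show that $\xi\ge\eta\lfloor h/2\rfloor$. We may assume $\xi\le h\le\ln P$.

Each link has total load at most $\xi b^2/d$, so each processor is a member of at most $2\xi b^2$ transfers. A user of a line is a root or a member of one of its transfers. There are thus at most $3\xi Pb^2$ pairs (user, line).

*Heavy planes.* Let $\theta=(\eta b/(6\xi))^2$. An axis-parallel plane $\Pi$ of the cube is *heavy at $v$* if $v$ performs at least $\theta$ multiplications in it. Suppose that $v$ performs $f<\theta$ multiplications in $\Pi$, using $a$ and $a'$ lines in the two directions of $\Pi$. Then $f\le aa'$, so

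$$f\le\sqrt{\theta aa'}\le\sqrt\theta\,(a+a')/2.$$

Each line lies in two planes. Hence at most $\sqrt\theta\cdot3\xi Pb^2=\eta Pb^3/2$ multiplications lie in a plane that is not heavy at their processor.

Call a user $v$ of a line *heavy* if both planes through the line are heavy at $v$. Let $f_v\le b^3$ count the multiplications of $v$ whose three planes are heavy at $v$. By Loomis–Whitney, the number of pairs (heavy user, line) is at least

$$\sum_v3f_v^{2/3}\ge\frac3b\sum_vf_v\ge\frac32\,\eta Pb^2.\tag{7}$$

Let $X_\Pi$ be the set of processors at which $\Pi$ is heavy. Then

$$|X_\Pi|\le\frac{n^2}\theta\le P^{1-2\delta/3},\qquad\sum_\Pi|X_\Pi|\le\frac{3Pb^3}\theta=O(\xi^2Pb).$$

Let $\nu(v,e)$ be the number of planes $\Pi$ for which $(v,e)$ is a shortcut of $X_\Pi$. Lemma 8(ii) gives

$$\sum_{v,e}\nu(v,e)=O(\xi^2Pb).\tag{8}$$

*Few heavy users are close.* Draw a tree for every transfer. Let $G_\lambda$ be the graph on $V$ formed by the trees of line $\lambda$. A heavy user $v$ of $\lambda$ is *close* if another heavy user of $\lambda$ is within distance $h$ in $G_\lambda$. In that case, charge $(v,\lambda)$ to $(v,e)$, where $e$ is the first link of a shortest such path.

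The pair $(v,e)$ is then a shortcut of $X_\Pi$ for both planes through $\lambda$. These two planes determine $\lambda$, so $(v,e)$ receives at most $\nu(v,e)^2$ charges. Also $e\in G_\lambda$, so the expected number of charges is at most the load of $e$. That expectation is therefore at most

$$\min\big(\nu(v,e)^2,\ \xi b^2/d\big)\le\nu(v,e)\,b\sqrt{\xi/d}.$$

By (8), the expected number of close pairs is $O(\xi^{5/2}d^{-1/2}Pb^2)$. This is $o(Pb^2)$, because $\xi\le\ln P$ and $d\ge\ln^6P$.

*The others need long paths.* Every component of $G_\lambda$ that contains a user contains a root. So at most $\eta Pb^2/4$ pairs have $v$ as the only heavy user of its component. By (7), the expected number of pairs that are neither of this kind nor close is at least $\eta Pb^2$.

For each such pair, take the first $\lfloor h/2\rfloor$ links of a shortest path in $G_\lambda$ from $v$ to another heavy user. For a fixed line these segments are disjoint, since their starting points are more than $h$ apart. The sum of all loads is thus at least $\eta Pb^2\lfloor h/2\rfloor$. There are at most $Pd$ links, so this sum is at most $\xi Pb^2$. $\square$

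**Proof of Theorem 7.** For (a), both sides of a cut in the definition of $\mathcal B(S)$ contain at least $|X\cap S|$ processors. Lemma 8(i) then gives $\mathcal B(S)\le4/r(1)=4\phi(1)$. A single processor gives $\mathcal B(S)\ge\phi(1)/2$.

For (b), it suffices to treat products, by the reduction of Section 2, which only changes $\kappa$ by a constant factor. Let $b^3=\lceil(64\kappa M)^{3/2}\rceil$.

Suppose first that $b^3\le\kappa n^3/P$. Split the execution into at most $2\kappa n^3/(Pb^3)$ intervals of at most $b^3$ computation steps. Those with fewer than $\eta Pb^3$ multiplications account for at most $n^3/2$ multiplications, so there are at least $n^3/(2Pb^3)$ others.

In each interval, take as roots of an input line the processors that hold the entry at the start. Take as roots of an output line those that hold one of its partial sums at the end. This system has size at most $2PM\le\eta Pb^2/4$. Lemma 9 gives $\bar W=\Omega(hn^3/(Pb))$.

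Otherwise, reset $b^3=\kappa n^3/P$ and apply Lemma 9 to the whole execution. The owners form a system of roots of size $3n^2=o(Pb^2)$, and the same bound follows. In both cases $b=O(\min(\sqrt M,n/P^{1/3}))$, so $n^3/(Pb)=\Omega(\phi(1))$.

For (c), run the algorithms of Lemma 3 with $s=1$ on any $p>P/2$ processors. In a step of cost $\tau$ on $H_p$, each processor is a member of at most $\tau\phi(1)$ transfers. Lemma 8(iii) completes the proof. $\square$

## 6 Conclusion

We have measured what is lost by describing a network through its cuts, as the HCP model does. For the classical product and LU, the loss in bandwidth cost is never more than $O(\log P)$. It reaches $\Omega(\log P/\log\log P)$ on random networks when memory is at least $n^2/P^{1-\delta}$. On every network, and for large enough matrices, LU with partial pivoting and Householder QR nevertheless cost little more than the best classical product. The factor is a constant with unrestricted memory, and $O(\log\log P)$ otherwise.

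Several questions remain open. Theorem 7 does not cover minimal memory, $M=\Theta(n^2/P)$, although Theorems 4 and 6 do. Theorem 6 is a reduction and does not say how to find the best product. We have proved no lower bound for QR itself, and we have not treated latency.

## References

1. L. Grigori, M. Jacquelin, A. Khabou. Multilevel communication optimal LU and QR factorizations for hierarchical platforms. arXiv:1303.5837, 2013.
2. J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.
3. D. Irony, S. Toledo, A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *J. Parallel Distrib. Comput.* 64, 2004.
4. G. Ballard, J. Demmel, O. Holtz, O. Schwartz. Minimizing communication in numerical linear algebra. *SIAM J. Matrix Anal. Appl.* 32, 2011.
5. G. Ballard, J. Demmel, O. Holtz, B. Lipshitz, O. Schwartz. Strong scaling of matrix multiplication algorithms and memory-independent communication lower bounds. arXiv:1202.3177, 2012.
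6. G. Ballard, J. Demmel, A. Gearhart, B. Lipshitz, Y. Oltchik, O. Schwartz, S. Toledo. Network topologies and inevitable contention. *COMHPC*, 2016.
7. Y. Oltchik, O. Schwartz. Network partitioning and avoidable contention. arXiv:2005.14150, 2020.
8. E. Solomonik, J. Demmel. Communication-optimal parallel 2.5D matrix multiplication and LU factorization algorithms. *Euro-Par*, 2011.
9. G. Bilardi, A. Pietracaprina, G. Pucci, M. Scquizzato, F. Silvestri. Network-oblivious algorithms. *J. ACM* 63, 2016.
10. S. Toledo. Locality of reference in LU decomposition with partial pivoting. *SIAM J. Matrix Anal. Appl.* 18, 1997.
11. E. Elmroth, F. Gustavson. Applying recursion to serial and parallel QR factorization leads to better performance. *IBM J. Res. Dev.* 44, 2000.
12. A. Tiskin. Communication-efficient parallel generic pairwise elimination. *Future Gener. Comput. Syst.* 23, 2007.
13. G. Ballard, J. Demmel, L. Grigori, M. Jacquelin, N. Knight. A 3D parallel algorithm for QR decomposition. *SPAA*, 2018.
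14. H. Räcke. Minimizing congestion in general networks. *FOCS*, 2002.
15. C. Harrelson, K. Hildrum, S. Rao. A polynomial-time tree decomposition to minimize congestion. *SPAA*, 2003.
16. H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.
17. T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46, 1999.
18. L. H. Loomis, H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* 55, 1949.
19. L. G. Valiant, G. J. Brebner. Universal schemes for parallel communication. *STOC*, 1981.
20. J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69, 2004.
21. N. Bansal, A. Jambulapati, T. Saranurak. Expander decomposition with almost optimal overhead. arXiv:2602.15015, 2026.
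22. F. Chung, M. Radcliffe. On the spectra of general random graphs. *Electron. J. Combin.* 18, 2011.

## Appendix A: emulation of the binary HCP

We prove Theorem 2. Ball growing and flow duality are used as in [17]. Logarithmic losses that telescope across scales appear in [20, 21].

Scale the bandwidths so that $\mathcal B(S)=1$. Then

$$\mathrm{bw}(X)\ge\frac{|X\cap S|}{r(|X|)}\qquad\text{whenever }1\le|X\cap S|\le|S|/2.\tag{9}$$

Link lengths $\ell_e\ge0$ have *volume* $\sum_e\mathrm{bw}(e)\ell_e$. They define shortest-path distances $\mathrm{dist}_\ell$ and closed balls $\mathrm{Ball}(v,R)$. Put $k_v(R)=|\mathrm{Ball}(v,R)\cap S|$. A processor $v\in S$ is *good* if

$$k_v(R)>|S|/2\quad\text{or}\quad r(k_v(R))>R,\qquad\text{for every }R\ge0,\tag{10}$$

and *bad* otherwise. Let $\varepsilon=\sqrt\sigma/4096$.

**Lemma 10.** *For any lengths of volume at most $\varepsilon|S|$, at least half of $S$ is good.*

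*Proof.* For a bad $v$, let $\rho_v$ be the least radius that violates (10). It exists because $k_v(\cdot)$ is a right-continuous step function, and it is positive. Put $a_v=k_v(\rho_v)\le|S|/2$. By minimality,

$$r(k_v(\rho_v/4))>\rho_v/4\ge r(a_v)/4,$$

so (2) gives $k_v(\rho_v/4)\ge a_v/64$.

Scan the bad processors by decreasing $\rho_v$. Select each one unless it lies in $\mathrm{Ball}(z,\rho_z)$ for some $z$ selected earlier. There are at most $\sum_za_z$ bad processors, where $z$ ranges over the selected ones. The balls $\mathrm{Ball}(z,\rho_z/2)$ are disjoint. Those that contain at least $4a_z/\sigma$ processors therefore contribute at most $\sigma P/4\le|S|/4$ to the sum.

For any other $z$, and $\rho_z/4\le R\le\rho_z/2$, we have $r(|\mathrm{Ball}(z,R)|)\le r(4a_z/\sigma)\le2\rho_z/\sqrt\sigma$. By (9),

$$\int_{\rho_z/4}^{\rho_z/2}\mathrm{bw}(\mathrm{Ball}(z,R))\,dR\ge\frac{\sqrt\sigma\,a_z}{512}.$$

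A link $e$ contributes at most $\mathrm{bw}(e)\ell_e$ to each integral, and it touches at most two of the disjoint balls. These $z$ thus contribute at most $1024\,\varepsilon|S|/\sqrt\sigma=|S|/4$ to the sum. $\square$

Let $R_j=2^jr(1)$ for $0\le j\le J$, where $J$ is the least index with $R_J\ge r(|S|)$. For $v,x\in S$, define

$$\pi_{v,j}(x)=\frac{\exp(-\mathrm{dist}_\ell(v,x)/R_j)}{\sum_{y\in S}\exp(-\mathrm{dist}_\ell(v,y)/R_j)},\qquad D(v,x)=\sum_{j=0}^J\frac{\pi_{v,j}(x)}{R_j}.$$

**Lemma 11.** *There are lengths of volume $\varepsilon|S|$ for which sending $D(v,x)$ words from $v$ to $x$, for all $v,x\in S$ at once, costs at most $2\varepsilon^{-1}\ln P$.*

*Proof.* For an array $a$ indexed by $S\times S$, let

$$f_v(\beta,a)=-\ln\sum_{x\in S}e^{-\beta a(v,x)},\qquad\Psi(a)=\sum_{v\in S}\sum_{j=0}^Jf_v(1/R_j,a).$$

The function $\Psi$ is smooth and nondecreasing in each entry. Its gradient at $\mathrm{dist}_\ell$ is $D$. Choose $\ell$ to maximize $\Psi(\mathrm{dist}_\ell)$ over the compact set of lengths of volume $\varepsilon|S|$.

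Distances are concave functions of the lengths. For any $\ell'$ of the same volume and $0\le t\le1$, we thus have

$$\Psi(\mathrm{dist}_\ell)\ge\Psi(\mathrm{dist}_{(1-t)\ell+t\ell'})\ge\Psi\big((1-t)\,\mathrm{dist}_\ell+t\,\mathrm{dist}_{\ell'}\big).$$

Differentiating at $t=0$ gives $\langle D,\mathrm{dist}_{\ell'}\rangle\le\langle D,\mathrm{dist}_\ell\rangle$. By linear programming duality for multicommodity flows, the least cost of routing $D$ is the maximum over $\ell'$ of $\langle D,\mathrm{dist}_{\ell'}\rangle$ divided by the volume of $\ell'$. It therefore equals $\langle D,\mathrm{dist}_\ell\rangle/(\varepsilon|S|)$.

The function $f_v(\beta)=f_v(\beta,\mathrm{dist}_\ell)$ is concave, with values in $[-\ln|S|,0]$ for $\beta\ge0$. With $\beta_j=1/R_j$,

$$\sum_xD(v,x)\,\mathrm{dist}_\ell(v,x)=\sum_j\beta_jf_v'(\beta_j)\le2\sum_j\big(f_v(\beta_j)-f_v(\beta_j/2)\big)\le2\ln|S|,$$

since the last sum telescopes. Summing over $v$ proves the lemma. $\square$

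**Building the hierarchy.** Fix the lengths of Lemma 11, and let $Z_{-1}$ be the set of good processors. For $0\le j\le J$, let $Z_j$ be a maximal subset of $Z_{j-1}$ whose points are more than $2R_j$ apart. Give each $(z,j-1)$, with $z\in Z_{j-1}$, a parent $(z',j)$, with $z'\in Z_j$ and $\mathrm{dist}_\ell(z,z')\le2R_j$.

By (10), a ball of radius $R_J$ around a good processor contains more than half of $S$. Hence $Z_J$ is a single point, and we obtain a tree whose leaves are the good processors. Number the leaves in depth-first order, and identify the first $p$ of them with the processors of $H_p$. There are enough leaves by Lemma 10.

For $j\ge0$, let $K$ be the set of leaves below $(z,j)$, and let $K^+=K\cup(\mathrm{Ball}(z,R_j)\cap S)$. All of $K^+$ is within distance $4R_j$ of $z$. For a fixed $j$, each processor lies in at most two of the sets $K^+$. By (10), (2) and $R_J\le2r(|S|)$, we have $r(|K^+|)\ge R_j/4$. Consequently

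$$\phi(|K|)\le\phi(|K^+|)\le4|K^+|/R_j.\tag{11}$$

**Routing a step.** Consider a step of cost $\tau$ on $H_p$. The processors of $H_p$ that lie in $K$ form an interval. This interval is a disjoint union of nodes of $H_p$, with at most two of each size. By (2), at most $7\tau\phi(|K|)$ transfers cross $K$.

Join the members of each transfer by a chain of hops in increasing order, and let each hop follow the tree. At most two hops of a transfer enter or leave an interval. The tree edge above $K$ therefore carries at most $14\tau\phi(|K|)$ hops.

To realize the hops in $G$, represent a leaf by itself and a vertex $(z,j)$ by a random processor with law $\pi_{z,j}$. A hop between $(z,j)$ and its parent $(z',j+1)$ passes through an independent uniform $u\in K^+$. Since $\mathrm{dist}_\ell(u,z)\le4R_j$ and $\mathrm{dist}_\ell(u,z')\le4R_{j+1}$, the triangle inequality gives

$$\pi_{z,j}\le e^8\pi_{u,j},\qquad\pi_{z',j+1}\le e^8\pi_{u,j+1}.$$

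By (11), the expected traffic that this tree edge creates between $u\in K^+$ and $x\in S$ is

$$O(\tau)\Big(\frac{\pi_{u,j}(x)}{R_j}+\frac{\pi_{u,j+1}(x)}{R_{j+1}}\Big).$$

The edge above a leaf $v$ carries at most $2\tau\phi(1)=2\tau/R_0$ hops. These go directly between $v$ and the representative of its parent, and create traffic $O(\tau)\,\pi_{v,0}(x)/R_0$.

The total expected traffic is thus at most $O(\tau)D$, which costs $O(\tau\log P)$ by Lemma 11. The routes of each transfer form a connected subgraph containing its members, and we keep a spanning tree of it. Undoing the scaling of the bandwidths proves Theorem 2. $\square$

## Appendix B: properties of random networks

We prove Lemma 8 by standard arguments.

**(i)** A set of $k\le P/2$ vertices has on average at least $dk/2$ outgoing links. By the Chernoff bound, it has fewer than $dk/4$ with probability at most $e^{-dk/16}$. A union bound over the at most $P^k$ sets, for all $k$, gives the claim on cuts. The degrees are treated in the same way.

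**(ii)** Let $\alpha=1/(4h)$ and $m\le P^{1-\delta/2}$. Then $emd/(2P)\le P^{-\delta/3}$ and $P^{-\alpha\delta/3}\le d^{-2}$. The expected number of sets of $m$ vertices that span at least $(1+\alpha)m$ links is therefore at most

$$\Big(\frac{eP}m\Big)^m\Big(\frac{emd}{2P}\Big)^{(1+\alpha)m}\le\Big(\frac4d\Big)^m.$$

The sum over $m$ tends to 0, so with probability tending to 1 there is no such set.

Suppose that a nonempty $X$ with $|X|\le P^{1-2\delta/3}$ has $9|X|$ distinct shortcuts. Choose a path for each of them, and take the union of these paths with $X$. This subgraph has $m\le(1+9h)|X|\le P^{1-\delta/2}$ vertices. The degrees in $X$ sum to at least $9|X|$, and all other vertices have degree at least 2. It therefore has at least $m+3.5|X|$ links. Since $\alpha m\le2.5|X|$, this is a contradiction.

**(iii)** We use the following consequence of [22]. With probability tending to 1, all eigenvalues of the simple random walk on the graph, except the top one, have modulus $O(\sqrt{\log P/d})$. This is at most $d^{-1/3}$. Hence, after $t=O(\log P/\log d)$ steps from any start, every vertex has at least half of its stationary probability.

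Replace each transfer by a chain of hops through its members, so that each processor is an endpoint of at most $2y$ hops. For each hop, draw a vertex from the stationary distribution. Join both endpoints to it by walks of length $t$ conditioned to end there. The law of each such walk is at most twice the law of the unconditioned walk.

The mass starting at $v$ is at most $4y\deg(v)/d$, and the unconditioned walk preserves this bound. Each link thus receives load $O(y/d)$ per step of the walk, and the cost is $O(yt)$. $\square$
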